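# Distributed Adaptive Resource Allocation Without Gain Drift: A Mixing-Time Viewpoint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive coupling gains let agents allocate resources without knowing their network. However, little is known about how large the gains must become, and the usual monotone laws drift under persistent load changes. This paper addresses both issues on strongly connected weight-balanced digraphs. A first law sets each gain from the distance travelled by the agent's own states. For strongly convex costs that are smooth, or scalar with local bounds allowed, it converges exactly under constant demand. Its gains are at most a network-independent multiple of a mixing time of the digraph plus a data term. A second law removes the drift for smooth strongly convex costs and ramp-limited demands, using two parameters chosen from the cost constants. Its gain bound holds uniformly in time. Its accumulated optimality residual is at most a network-independent multiple of the load variation plus a constant. A lower bound covers all designs that enforce feasibility by integral action through the given Laplacian. Its dependence on the graph is matched by the first law up to a constant, in every power mean of order above two. It is matched by the second law up to $O(\log N)$ in the largest gain, and up to a constant on undirected and vertex-transitive graphs.**

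***Index Terms*—Resource allocation, directed graphs, adaptive systems, gain drift, mixing time**

## I. INTRODUCTION

In distributed resource allocation, agents meet a total demand at minimum cost while communicating only with their neighbors. Saddle-point algorithms with integral action do so without a feasible initial allocation [2]–[4]. On digraphs, their gains are usually tuned from Laplacian eigenvalues.

Adaptive gains, developed for consensus in works such as [5], remove this requirement. Yue, Baldi, Cao, Li, and De Schutter [1] brought them to resource allocation through saddle-point dynamics whose equilibria do not depend on the gains. Other adaptive designs treat unbalanced digraphs, local constraints, nonsmooth costs, and anytime feasibility [6]–[8]. A general theory of distributed adaptive stabilization is given in [9].

One motive for adaptation is to avoid needlessly high gains, yet the standard conclusion is only that the gains have finite limits. The analysis in [1] uses a constant that grows with the network size $N$. From simulations, its authors suggest that the attained gains are governed by the network structure and not by $N$. This leaves open which structural quantity matters, and whether adaptation uses more gain than necessary. Moreover, a gain that integrates a squared error diverges whenever load changes keep that error from being square integrable. Damping is the classical remedy [10] and is used in [8], but a fixed leakage in general sacrifices exactness.

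The closest quantitative work adds estimation or optimization layers that tune the edge weights of undirected graphs [11], or the step sizes for quadratic costs [12]. We know of no published adaptive law whose gains are compared with a lower bound on every balanced digraph, or whose gains stay at that level under persistent load changes while exactness is retained. The contributions of this paper are the following.

1) We identify the structural quantity. It is given by the absolute column and row sums of the Laplacian pseudoinverse, which measure mixing times.
2) We give a path-length-based law whose gains are bounded by this quantity and the data (Theorem 1). It needs no global information and covers economic dispatch with generation limits. For smooth costs, a weighted variant converges at a network-independent exponential rate.
3) We give a ledger-based law for smooth costs whose gains do not drift under any ramp-limited demand (Theorem 2). It remains exact when the demand has finite total variation.
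4) We prove a lower bound for all designs with the same integral structure, including those tuned with full knowledge (Theorem 3). On the directed ring, our gains are $O(N)$, whereas the node-based algorithm of [1] can require $\Omega(N^2)$.

The proofs rest on one observation: path lengths are almost subharmonic on the digraph, so gains computed from them equalize once they exceed the mixing time. Several ingredients are borrowed. Cumulative flows are used as in the odometer of sandpile theory [13]. The reduction to average dynamics at high gain is in the spirit of [14], and exponentially weighted adaptation appears in [15]. The benefit of time averaging for nonreversible chains is known from [16], [17].

Section II sets up the problem and the common estimates. Sections III and IV treat the two laws. Section V gives the lower bound and examples, and Sections VI and VII discuss the results and conclude.

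## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notation

The Euclidean norm is $|\cdot|$. For a family $u=(u_1,\dots,u_N)$, let
$$\langle u\rangle=\frac1N\sum_iu_i,\qquad \|u\|_m=\langle|u|^m\rangle^{1/m},\qquad\|u\|_\infty=\max_i|u_i|.$$
Products, powers, absolute values, and inequalities of families are taken node by node. Fix $p>1$ and put $r=p+1$ and $r'=r/p$.

A *constant* depends only on $p$ and on the numbers $\underline\mu,\bar\mu,\ell$ of Assumption 2. In particular, it is independent of $N$, the graph, the horizon, the demand, and the initial state. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$. When a small parameter $\delta$ is present, $o(S)$ denotes a quantity bounded by $S$ times a function of $\delta$ that vanishes as $\delta\to0$ and depends only on the same numbers.

### B. Algebraic Graph Theory

The Laplacian acts by $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$, where $w_{ij}\ge0$ and $N\ge2$.

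*Assumption 1:* The digraph is strongly connected and weight-balanced, and $L_{ii}\le1$ for all $i$.

The last condition fixes the unit in which gains are measured. Let $J=\mathbf 1\mathbf 1^T/N$. The pseudoinverse satisfies $L^\dagger L=LL^\dagger=\mathbf I-J$. Define
$$g_j=\sum_i|L^\dagger_{ij}|,\qquad\Gamma_m=\|g\|_m,\qquad\tau=\max\Big\{\Gamma_\infty,\ \max_i\sum_j|L^\dagger_{ij}|\Big\}.$$
Since $u-\langle u\rangle=L^\dagger Lu$,
$$\|u-\langle u\rangle\|_1\le\langle g\,|Lu|\rangle.\tag{1}$$

*Remark 1 (Mixing times):* The doubly stochastic matrix $G=(\mathbf I+\theta L)^{-1}$ describes a random walk stopped at an exponential time of mean $\theta$. One has
$$G-J=L^\dagger(\mathbf I-G)/\theta,\qquad L^\dagger=\theta\sum_{k\ge1}(G-J)^k.$$
Hence the least $\theta$ for which all absolute column sums of $G-J$ are at most $1/2$ lies in $[\Gamma_\infty,4\Gamma_\infty]$. For $\theta=4\Gamma_\infty$, the absolute row sums of $(G-J)^k=G^k-J$ are at most $\min\{2,N2^{-k}\}$. Thus
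$$\tfrac12\le\Gamma_m\le\tau\le8(1+\log_2N)\Gamma_\infty,\tag{2}$$
where the first inequality follows from $LL^\dagger=\mathbf I-J$ and $L_{ii}\le1$. On undirected and on vertex-transitive weighted graphs, $\tau=\Gamma_\infty$.

*Lemma 1 (Equalization):* Let $U,\nu\ge0$ satisfy $LU\le\nu$, and let $0<\varepsilon\le1/4$. Then:

1) $\|U-\langle U\rangle\|_1\le8\varepsilon\langle U\rangle+4\varepsilon^{-2}\Gamma_r\|\nu\|_{r'}$;
2) $\|U\|_\infty\le\langle U\rangle+\varepsilon\|U\|_\infty+\tau\|\nu\|_\infty/\varepsilon$.

*Proof:* 1) Let $c$ be the $\lceil2\varepsilon N\rceil$-th smallest entry of $U$. Fewer than $2\varepsilon N$ entries are below $c$. So $c\le2\langle U\rangle$ and $\langle(c-U)^+\rangle\le4\varepsilon\langle U\rangle$. By Markov's inequality, the set
$$\mathcal B=\{j:U_j\le c,\ g_j\le\langle g\rangle/\varepsilon\}$$
has at least $\varepsilon N$ elements.

Let $h=0$ on $\mathcal B$ and $Lh=\nu$ off $\mathcal B$. By strong connectivity and the maximum principle, $h$ exists, $h\ge0$, and $U\le c+h$. On $\mathcal B$ we have $Lh\le0$. Since $\langle Lh\rangle=0$, it follows that $\sum_{\mathcal B}|Lh|\le\sum_j\nu_j$. Then (1) gives
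$$\varepsilon\langle h\rangle\le\|h-\langle h\rangle\|_1\le\langle g\nu\rangle+\langle g\rangle\langle\nu\rangle/\varepsilon\le2\Gamma_r\|\nu\|_{r'}/\varepsilon.$$
Conclude with $\|U-\langle U\rangle\|_1\le2\|U-c\|_1$.

2) With $G$ as in Remark 1, $U\le GU+\theta\|\nu\|_\infty$. Also $GU-\langle U\rangle=L^\dagger(U-GU)/\theta$ and $\|U-GU\|_\infty\le\|U\|_\infty$. Take $\theta=\tau/\varepsilon$. ■

*Lemma 2:* Let $U_i(t)\ge0$ be continuous and nondecreasing on $[0,T]$, with $\langle U(T)\rangle\le S$. Suppose $\|U(t)-\langle U(t)\rangle\|_1\le\eta S$ for all $t$, where $0<\eta\le1$. Then
$$\big\langle\sup\nolimits_t|U(t)-\langle U(t)\rangle|\big\rangle\le4\sqrt\eta\,S.$$

*Proof:* Divide $[0,T]$ into $m=\lceil\eta^{-1/2}\rceil$ intervals on each of which $\langle U\rangle$ increases by at most $S/m$. By monotonicity, the deviation of $U_i$ from $\langle U\rangle$ on an interval exceeds its larger endpoint deviation by at most $S/m$. The left side is therefore at most $(m+1)\eta S+S/m$. ■

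### C. Problem Statement

Agent $i$ has a cost $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and a demand $d_i(t)$. The agents must track the solution $x^*(t)$ of
$$\min_x\ \sum_if_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_id_i(t).\tag{3}$$

*Assumption 2:* Each $f_i$ is closed, proper, and $\mu_i$-strongly convex, with $0<\underline\mu\le\mu_i\le\bar\mu$. Agent $i$ knows $\mu_i$. In addition, one of the following holds:

(a) $n=1$, in which case nonsmooth costs and local bounds are allowed;

(b) each $f_i$ is differentiable on $\mathbb R^n$ with an $\ell$-Lipschitz gradient.

The map $\chi_i(y)=\arg\min_x\{f_i(x)+y^Tx\}$ is $1/\mu_i$-Lipschitz. It is used only in the analysis.

*Assumption 3:* The demands are locally Lipschitz. Problem (3) has a locally absolutely continuous multiplier $y^*(t)$, so that $x_i^*=\chi_i(y^*)$. For constant demand, $y^*$ is taken constant.

In case (b), such a multiplier always exists, and $|\dot y^*|\le\ell|\langle\dot d\rangle|$.

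*Remark 2:* The convexity conditions (7) and (30) of [1] hold only for quadratic costs with a common Hessian. To see this, apply either condition to the points $u+\mathbf 1\otimes v+\varepsilon w$ and $u$, divide by $\varepsilon$, and let $\varepsilon\to0^\pm$. Then $\nabla f_i(u_i+v)-\nabla f_i(u_i)$ is independent of $i$, hence of $u_i$, and so is linear in $v$. Assumption 2 is therefore much weaker.

### D. Primary Analysis

Consider the following dynamics, with nondecreasing, locally Lipschitz gains $\alpha_i(t)\ge1$:
$$\begin{aligned}
q_i&=x_i-d_i-(Lz)_i,&\mu_i\dot x_i&\in-\partial f_i(x_i)-y_i,\\
\dot z_i&=\alpha_iq_i-v_i,&\dot v_i&=\dot z_i-v_i,\\
\dot y_i&=-\mu_i\big(\alpha_i(Ly)_i+s_i\big),\qquad&\dot s_i&=\dot y_i/\mu_i-s_i-q_i/2.
\end{aligned}\tag{4}$$
Here $y_i$ is a local price, $z_i$ is an integral state, $q_i$ is a local mismatch, and $v_i,s_i$ are filter states. Only $y_i$ and $z_i$ are transmitted. We call $\xi_i=\dot z_i/\alpha_i$ the filtered mismatch.

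At an equilibrium, $q=0$, $Ly=0$, and $-y_i\in\partial f_i(x_i)$, which gives the KKT conditions of (3). As in [1], the equilibria are the same for all gains.

The initial state is arbitrary, apart from $x_i(0)\in\operatorname{dom}\partial f_i$. The inclusion defines $x$ as a causal Lipschitz function of $y$ [18]. Hence, under either law below, Picard iteration gives a unique local solution. It continues as long as the gains stay bounded.

Fix a horizon $T$ in the interval of existence and a weight $\omega(t)=\omega_0e^{\rho t}$ with $0<\omega_0\le1$. In case (a), $\rho=0$. In case (b), $0\le\rho\le\rho_1$, where the constant $\rho_1\le1/2$ is fixed in Lemma 4. Write
$$[u]_t=\int_0^t\omega|u|,\qquad[u]=[u]_T.$$
The data are measured by
$$\begin{aligned}
I_i&=\big(|x_i-x_i^*|+|y_i-y^*|+|q_i|+|(Ly)_i|+|v_i|+|(Lv)_i|+|s_i|\big)\big|_{t=0},\\
V_i&=[\dot d_i]+[\dot y^*].
\end{aligned}\tag{5}$$

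The last two lines of (4) both have the form
$$u=\alpha e-\varphi,\qquad\dot\varphi=u-\varphi+\psi,\qquad\dot e=h-L(\gamma u).\tag{6}$$
In the *$z$-block*, $(e,u,\varphi,\gamma,\psi,h)=(q,\dot z,v,1,0,\dot x-\dot d)$. In the *$y$-block*, it equals $(-Ly,\dot y/\mu,s,\mu,-q/2,0)$.

*Lemma 3:* For either block, put $\hat u=u/\alpha$, $\hat\varphi=\varphi/\alpha$, and $\iota=|e(0)|+|\hat\varphi(0)|+[h]+[\psi/\alpha]$. For $t\le T$:

1) $[\hat\varphi]_t\lesssim|\hat\varphi(0)|+[\hat u]_t+[\psi/\alpha]_t$. If $\psi=0$, also $[\hat\varphi/\alpha]_t\lesssim|\hat\varphi(0)|+[\hat u/\alpha]_t$.
2) $\omega(t)|e(t)|+L(\gamma[u]_t)\lesssim\iota+\rho[\hat u]$.
3) $\langle[u]/\alpha(T)\rangle\lesssim\langle\iota+[\hat\varphi]+\rho[\hat u]\rangle$.

*Proof:* We have $e=\hat u+\hat\varphi$ and $\dot{\hat\varphi}=\hat u-(1+\dot\alpha/\alpha)\hat\varphi+\psi/\alpha$. Since $u_i$ is a positive multiple of $\hat u_i$ and $w_{ij}\ge0$, almost everywhere
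$$\tfrac d{dt}|\hat\varphi|\le|\hat u|-(1+\dot\alpha/\alpha)|\hat\varphi|+|\psi|/\alpha,\tag{7}$$
$$\tfrac d{dt}|\hat u|\le|h|-L(\gamma|u|)-|\hat u|+(1+\dot\alpha/\alpha)|\hat\varphi|+|\psi|/\alpha.\tag{8}$$
The second is a form of Kato's inequality. Statement 1) follows from (7), $\dot\alpha\ge0$, and $\rho\le1/2$. For 2), add (7) and (8), multiply by $\omega$, integrate, and use 1).

For 3), integrate (8) against $\omega$ and average over the nodes. The Laplacian term vanishes, leaving
$$\langle[\hat u]\rangle\le\Big\langle\iota+[\hat\varphi]+\rho[\hat u]+\int_0^T\omega|\varphi|\dot\alpha/\alpha^2\Big\rangle.$$
By (6), $\omega(t)|\varphi(t)|\le|\varphi(0)|+[u]_t+[\psi]_t$. Integration by parts bounds the last integral by
$$|\hat\varphi(0)|+[\hat u]+[\psi/\alpha]-[u]/\alpha(T).$$
Cancel $\langle[\hat u]\rangle$. ■

Let $M=\langle1/\mu\rangle$ and $\bar y=\langle y/\mu\rangle/M$. For a continuous scalar function $k(t)\ge1$, define
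$$\Delta=\big\langle[(\alpha-k)Ly]+g[Ly]+I+V\big\rangle.\tag{9}$$

*Lemma 4:* 1) For every absolutely continuous $\eta(t)\in\mathbb R^n$,
$$[x_i-\chi_i(\eta)]+[\dot x_i]\lesssim|x_i(0)-\chi_i(\eta(0))|+[y_i-\eta]+[\dot\eta].$$
2) $\langle[x-x^*]+[\dot x]+[y-\bar y]\rangle+[\dot{\bar y}]\lesssim\Delta$. In case (b), also $[\bar y-y^*]\lesssim\Delta$.

*Proof:* 1) Put $e=x_i-\chi_i(\eta)$ and $F=(|y_i-\eta|+|\dot\eta|)/\mu_i$. Strong monotonicity gives
$$\tfrac d{dt}|e|\le-|e|+F.\tag{10}$$
In case (b), $|\dot x_i|\le\ell|e|/\mu_i+F$, and the claim follows.

In case (a), write $\mu_i\dot x_i=-f'-y_i$ with $f'\in\partial f_i(x_i)$. Where $e\ne0$, the number $f'+\eta$ has the sign of $e$, so $\frac d{dt}|e|\le-|\dot x_i|+2F$. This also holds almost everywhere on $\{e=0\}$, where $|\dot x_i|\le F$. Integrate both inequalities.

2) By (1), $\langle[y-\bar y]\rangle\lesssim\Delta$. Put $b=-\langle s\rangle$ and $\zeta=-\langle(\alpha-k)Ly\rangle$, so that $[\zeta]\le\Delta$. Weight balance gives
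$$M\dot{\bar y}=b+\zeta,\qquad\dot b=-2b-\zeta+\tfrac12\langle q\rangle,\qquad\langle q\rangle=\langle x-x^*\rangle.\tag{11}$$

*Case (a).* Let $S=\langle\chi(\bar y)-x^*\rangle$. All terms of this average have sign opposite to that of $\bar y-y^*$, or vanish. By (10) and the Lipschitz property of $\chi_i$, both $[\langle q\rangle-S]$ and $[\dot S]$ are at most $M[\dot{\bar y}]+C\Delta$. The variable $c=b-S/4$ satisfies
$$\dot c=-2c-\zeta+\tfrac12(\langle q\rangle-S)-\tfrac14\dot S,$$
so $[c]\le\frac38M[\dot{\bar y}]+C\Delta$. Moreover,
$$M\tfrac d{dt}|\bar y-y^*|\le-\tfrac14|S|+|c|+|\zeta|+M|\dot y^*|,$$
so $[S]/4\le[c]+C\Delta$. Consequently,
$$M[\dot{\bar y}]\le2[c]+C\Delta\le\tfrac34M[\dot{\bar y}]+C\Delta.$$
Thus $[\dot{\bar y}]+[S]\lesssim\Delta$. Since $|S|=\langle|\chi(\bar y)-x^*|\rangle$, statement 1) with $\eta=\bar y$ finishes this case.

*Case (b).* Let $\mu_i\dot{\hat x}_i=-\nabla f_i(\hat x_i)-\bar y$ with $\hat x(0)=x^*(0)$. Strong monotonicity gives $\langle[x-\hat x]\rangle\lesssim\Delta$. Put $\tilde x=\hat x-x^*$, $\tilde y=\bar y-y^*$, $S=\langle\tilde x\rangle$, and $Q=\langle\mu|\tilde x|^2\rangle$. Up to additive perturbations of size $\lesssim P:=|\zeta|+|\dot y^*|+\langle|x-\hat x|\rangle$, we have
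$$\mu_i\dot{\tilde x}_i=-\big(\nabla f_i(\hat x_i)-\nabla f_i(x_i^*)\big)-\tilde y,\qquad M\dot{\tilde y}=b,\qquad\dot b=-2b+S/2.$$
Define
$$W_0=\tfrac12Q+\tfrac2M|M\tilde y+b/2|^2+\tfrac1{2M}|b|^2,\qquad W_1=\tilde y^T\langle\mu\tilde x\rangle.$$
Without the perturbations, and using $|S|^2\le MQ$,
$$\dot W_0\le-Q+\frac{b^TS-2|b|^2}M\le-\frac34Q-\frac{|b|^2}M,\qquad\dot W_1\le-\frac12|\tilde y|^2+C(Q+|b|^2).$$
For a small constant $c_0>0$, the form $W=W_0+c_0W_1$ is equivalent to $Q+|\tilde y|^2+|b|^2$. With the perturbations restored,
$$\tfrac d{dt}\sqrt W\le-2\rho_1\sqrt W+CP$$
for a constant $\rho_1\in(0,1/2]$. Hence $[\sqrt W]\lesssim\Delta$. The remaining bounds follow from (11) and statement 1). ■

*Lemma 5:* The filter states satisfy
$$\langle[v]\rangle\lesssim\big\langle g([q]+[\dot x]+I+V)+[(\alpha-k)q]\big\rangle+\Delta\max_tk(t),\qquad\langle[s]\rangle\lesssim\Delta+\langle[q]\rangle.$$

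*Proof:* The variable $\phi=Lv+q$ obeys $\dot\phi=-\phi+q+\dot x-\dot d$. Hence $[Lv]\lesssim[q]+[\dot x]+I+V$. Combine (1) with
$$\tfrac d{dt}\langle v\rangle=-2\langle v\rangle+k\langle x-x^*\rangle+\langle(\alpha-k)q\rangle$$
and Lemma 4. For the second bound, apply Lemma 4 to $\phi=s-(y-\bar y)/\mu$, which obeys $\dot\phi=-\phi-(y-\bar y)/\mu+\dot{\bar y}/\mu-q/2$. ■

The next lemma is the core of both designs. It says that large, nearly equal gains cannot be accompanied by long paths.

*Lemma 6:* Suppose that
$$[\dot z]_t\le\alpha(t)^r,\qquad[\dot y]_t\le\alpha(t)^p\qquad(0\le t\le T).\tag{12}$$
Let $\sigma\ge1$ be a family with $I\le\sigma^{p-1}$ and $V\le\sigma^p$. Put $a=\alpha(T)+\sigma$.

1) For $t\le T$,
$$\begin{gathered}[\xi]+[q]+[\dot x]\lesssim a^p,\qquad[Ly]\lesssim a^{p-1},\\ \omega(t)|q(t)|+L[\dot z]_t\lesssim a^p,\qquad L[\dot y]_t\lesssim a^{p-1}.\end{gathered}$$

2) Suppose also that $\|\alpha(T)\|_r\le A$, $1\le k\le3A$, $\rho\le\delta\le1$, and
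$$\Gamma_r+\|\sigma\|_r+\big\|\sup\nolimits_{t\le T}|\alpha-k|\big\|_r\le\delta A.$$
Then $\langle[\dot z]/\alpha(T)\rangle=o(A^p)$ and $\langle[\dot y]/\alpha(T)\rangle=o(A^{p-1})$.

*Proof:* 1) Insert the lower bounds (12) for $\alpha$ and integrate. Since $p>1$,
$$[\xi]_t\lesssim[\dot z]_t^{p/r},\qquad[\xi/\alpha]_t\lesssim[\dot z]_t^{(p-1)/r},\qquad[\dot y/\alpha]_t\lesssim[\dot y]_t^{(p-1)/p}.$$
Lemma 3.1 then gives
$$\begin{gathered}[q]_t+[v/\alpha]_t\lesssim[\dot z]_t^{p/r}+I,\qquad[q/\alpha]_t\lesssim[\dot z]_t^{(p-1)/r}+I,\\ [Ly]_t+[s/\alpha]_t\lesssim\alpha(t)^{p-1}+I.\end{gathered}\tag{13}$$
Lemma 4.1 with $\eta=y_i$ gives $[\dot x]\lesssim I+[\dot y]$. The remaining bounds are Lemma 3.2.

2) Since $\|a\|_r\le2A$, Hölder's inequality and 1) give $\Delta\lesssim\delta A^p$. Lemma 5 then gives $\langle[v]\rangle\lesssim\delta A^r$.

Fix $\theta\in(0,1)$. At each node, the times with $\alpha_i\le\theta A$ form an initial interval, possibly empty. Use (13) on that interval and $1/\alpha_i\le1/(\theta A)$ afterwards:
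$$\begin{aligned}\langle[v/\alpha]\rangle&\lesssim(\theta A)^p+(\delta A)^p+\langle[v]\rangle/(\theta A),\\ \langle[s/\alpha]\rangle&\lesssim(\theta A)^{p-1}+(\delta A)^{p-1}+\langle[s]\rangle/(\theta A).\end{aligned}\tag{14}$$
With $\theta=\sqrt\delta$, the first line is $o(A^p)$. Lemma 3.3 for the $z$-block, together with $\langle[\dot x]\rangle\lesssim\Delta$, proves the first claim.

By Hölder's inequality,
$$\langle[\dot z]^{p/r}\rangle\le\langle[\dot z]/\alpha(T)\rangle^{p/r}\langle\alpha(T)^p\rangle^{1/r}=o(A^p).$$
So (13) and Jensen's inequality give $\langle[q]\rangle=o(A^p)$ and $\langle[q/\alpha]\rangle=o(A^{p-1})$. Lemma 5 now yields $\langle[s]\rangle=o(A^p)$. If $\theta$ tends to zero slowly enough with $\delta$, the second line of (14) is $o(A^{p-1})$. Lemma 3.3 for the $y$-block proves the second claim. ■

## III. DISTRIBUTED ADAPTIVE RESOURCE ALLOCATION: PATH-LENGTH-BASED DESIGN

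Each agent records how far its own states have moved:
$$\dot Z_i=e^{\rho t}|\dot z_i|,\qquad\dot Y_i=e^{\rho t}|\dot y_i|,\qquad\alpha_i=Z_i^{1/r}+Y_i^{1/p},\tag{15}$$
with $Z_i(0)=Y_i(0)=1$. For $\rho=0$, the algorithm is time-invariant and uses no global information.

*Theorem 1:* Under Assumptions 1–3, there is a constant $\rho_0>0$ with the following property. Let $\rho=0$ in case (a) and $0\le\rho\le\rho_0$ in case (b). Then (4), (15) has a global solution. For any $T$, take $\omega=e^{\rho t}$ and
$$\sigma_i=(1+I_i)^{1/(p-1)}+V_i^{1/p}.$$

1) The gains satisfy
$$\|\alpha(T)\|_r\lesssim\Gamma_r+\|\sigma\|_r,\qquad\|\alpha(T)\|_\infty\lesssim\tau+\|\sigma\|_\infty.$$
2) The accumulated errors satisfy
$$\big\|[\xi]+[q]\big\|_{r'}+\langle[x-x^*]\rangle\lesssim(\Gamma_r+\|\sigma\|_r)^p.$$
3) For constant demand, $x\to x^*$, all $y_i$ tend to one multiplier, and $z$ and $\alpha$ converge. In case (b),
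$$|x_i(t)-x_i^*|+|y_i(t)-y^*|\lesssim(\tau+\|\sigma\|_\infty)^pe^{-\rho t}.$$

*Proof:* Condition (12) holds by construction. Convexity gives $L(Y^{r/p})\le\frac rpY^{1/p}LY$. Hence, by Lemma 6.1,
$$LZ(t)\lesssim a^p,\qquad L\big(Y(t)^{r/p}\big)\lesssim a^p\qquad(t\le T).\tag{16}$$

Put $A=\|\alpha(T)\|_r$. Suppose that $\rho\le\delta$ and $\Gamma_r+\|\sigma\|_r\le\delta A$. We derive a contradiction when $\delta$ is a sufficiently small constant.

Let $U$ be $Z$ or $Y^{r/p}$, so that $\langle U(T)\rangle\le A^r$. Lemma 1.1 with $\varepsilon=\delta^{1/3}$ gives $\|U(t)-\langle U(t)\rangle\|_1=o(A^r)$ for all $t\le T$. Lemma 2 then gives $\langle\sup_t|U-\langle U\rangle|\rangle=o(A^r)$. Define
$$k=\langle Z\rangle^{1/r}+\langle Y^{r/p}\rangle^{1/r}\in[1,2A].$$
Since $|b^{1/r}-c^{1/r}|^r\le|b-c|$ for $b,c\ge0$,
$$\big\|\sup\nolimits_t|\alpha-k|\big\|_r=o(A).\tag{17}$$

Lemma 6.2 therefore applies, with a parameter that vanishes with $\delta$. Since $A\ge1/\delta$, it gives $\langle Z/\alpha\rangle=o(A^p)$ and $\langle Y/\alpha\rangle=o(A^{p-1})$ at time $T$. At every node, $Z_i\ge(\alpha_i/2)^r$ or $Y_i\ge(\alpha_i/2)^p$. Thus
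$$\langle\alpha(T)^{p-1}\rangle\lesssim\langle Z/\alpha\rangle^{(p-1)/p}+\langle Y/\alpha\rangle=o(A^{p-1}).$$
On the other hand, (17) shows that $k(T)=A+o(A)$ and that at least half of the gains exceed $A/2$. This is the contradiction. The first gain bound and global existence follow, with $\rho_0=\min\{\delta,\rho_1\}$.

Next apply Lemma 1.2 with $\varepsilon=1/4$ to $Z+Y^{r/p}$, which is comparable to $\alpha^r$. By (16),
$$\|\alpha(T)\|_\infty^r\lesssim A^r+\tau\big(\|\alpha(T)\|_\infty+\|\sigma\|_\infty\big)^p.$$
Since $r=p+1$, this gives the second gain bound. Statement 2) follows from Lemma 6.1 and from Lemma 4.2 with $k=1$.

For constant demand, these bounds are uniform in $T$. So $x,y,z$ have finite path length and converge, and the monotone gains converge. The signals $x-x^*$, $Ly$, and $x_i-\chi_i(y_i)$ are integrable, so their limits vanish. Finally, the path length remaining after time $t$ is at most $e^{-\rho t}$ times the total weighted path length. This gives the rate. ■

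*Remark 3:* For constant demand and bounded initial errors, every gain is $O(\tau)$. The size $N$ enters only through the mixing time. For this algorithm, that makes precise the behavior suggested by the simulations in [1].

## IV. DISTRIBUTED ADAPTIVE RESOURCE ALLOCATION: LEDGER-BASED DESIGN

Under (15), the gain bound grows with the total load variation. To stop this drift, we let the path lengths fade, and add a scalar ledger $B_i$ that is shared with neighbors. Errors are charged to the ledger, and the agent's own load changes are credited to it:
$$\begin{aligned}
\dot Z_i&=|\dot z_i|-\rho(Z_i-1),\qquad\dot Y_i=|\dot y_i|-\rho(Y_i-1),\\
\dot B_i&=|\xi_i|+|\dot y_i|-\kappa|\dot d_i|-(LB)_i,\\
\alpha_i&=(Z_i^\sharp)^{1/r}+(Y_i^\sharp)^{1/p}+(B_i^\sharp)^{1/(p+2)}.
\end{aligned}\tag{18}$$
Here $Z_i(0)=Y_i(0)=B_i(0)=1$, and $U^\sharp(t)=\max_{t'\le t}U(t')$.

*Theorem 2:* Under Assumptions 1, 2(b), and 3, there are constants $\rho_0,\kappa_0>0$ with the following property. Let $0<\rho\le\rho_0$ and $\kappa\ge\kappa_0$. Suppose $|\dot d_i(t)|\le R$ for all $i$ and almost all $t$, where $R$ need not be known. Put
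$$\sigma=\Big(1+\|I\|_\infty+\kappa R+\frac{(1+\ell)R}\rho\Big)^{1/(p-1)},\qquad\Lambda=\tau+\sigma.$$
Then (4), (18) has a global solution, and:

1) $\displaystyle\sup_{t\ge0}\max_i\alpha_i(t)\lesssim\Lambda$.
2) For every $T$,
$$\int_0^T\big\langle|\xi|+|q|+\alpha|Ly|+|\nabla f(x)+y|\big\rangle\lesssim\kappa\int_0^T\langle|\dot d|\rangle+\Lambda^{p+2}.$$
The integral of $\langle|x-x^*|\rangle$ obeys the same bound multiplied by $\tau$.
3) If the demand has finite total variation, then $x(t)-x^*(t)\to0$ and $y_i(t)-y^*(t)\to0$.

*Proof:* Write
$$A(t)=\|\alpha(t)\|_\infty,\qquad\beta(t)=\big(\langle B\rangle^\sharp(t)\big)^{1/(p+2)}\le A(t).$$
Let $\rho\le\min\{\delta,\rho_1\}$, where $\delta$ is a small constant fixed at the end.

*Step 1: Large gains are nearly equal and come from the ledger.* We show that if $A:=A(T)\ge\Lambda/\delta$, then
$$\max_i|\alpha_i(T)-\beta(T)|=o(A).\tag{19}$$

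For each $t\le T$, use the horizon $t$ and the weight $\omega(t')=e^{\rho(t'-t)}$. Then $[\dot z]=Z(t)-1$ and $[\dot y]=Y(t)-1$. Condition (12) holds, and $V_i\le(1+\ell)R/\rho\le\sigma^p$. Lemma 6.1 and Lemma 1.2 with $\varepsilon=\sqrt\delta$ give
$$\|Z(t)\|_\infty\le\langle Z(t)\rangle+o(A^r),\qquad\|Y(t)\|_\infty\le\langle Y(t)\rangle+o(A^p).\tag{20}$$
Lemma 6.1 and (12) also show that the ledger input $h_i=|\xi_i|+|\dot y_i|-\kappa|\dot d_i|$ satisfies $\int|h_i|\lesssim A^p$ on every subinterval of $[0,T]$ of length at most one.

The matrix $\mathbf I-L$ is stochastic, and $e^{-tL}=\mathbb E(\mathbf I-L)^X$ for a Poisson variable $X$ of mean $t$. Differentiating in $t$ gives, in the induced $\infty$-norm,
$$\|Le^{-tL}\|\le\mathbb E|X/t-1|\le t^{-1/2}.$$
Hence $\|e^{-tL}-J\|\le\min\{2,\tau/\sqrt t\}$. The semigroup property improves this to $2\cdot2^{-\lfloor t/(4\tau^2)\rfloor}$. Now
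$$B(t)-\langle B(t)\rangle=\int_0^t\big(e^{-(t-t')L}-J\big)h(t')\,dt'.$$
Integrate by parts on each unit interval and use $\|L\|\le2$. This yields
$$\|B(t)-\langle B(t)\rangle\|_\infty\lesssim\tau^2A^p=o(A^{p+2}).$$
Thus the last term of $\alpha_i(t)$ in (18) equals $\beta(t)+o(A)$, uniformly in $i$ and $t\le T$.

The inequalities (20) pass to $Z^\sharp$ and $Y^\sharp$, because $\langle U\rangle^\sharp\le\langle U^\sharp\rangle$. Since $\|U-\langle U\rangle\|_1=2\langle(U-\langle U\rangle)^+\rangle$, Lemma 2 applies to both. Put
$$k=\langle Z^\sharp\rangle^{1/r}+\langle Y^\sharp\rangle^{1/p}+\beta\in[1,3A].$$
Taking roots as in (17), and using that each term of $\alpha_i$ is at most $A$, we obtain $\|\sup_{t\le T}|\alpha-k|\|_r=o(A)$.

Apply Lemma 6.2 at each horizon $t\le T$, with this same $A$. It gives $\langle Z(t)\rangle=o(A^r)$ and $\langle Y(t)\rangle=o(A^p)$. By (20), the first two terms of every $\alpha_i(T)$ are $o(A)$. This proves (19).

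*Step 2: Further growth requires an excess of error.* Let $0<\varepsilon\le1/6$. Take $\delta\le\varepsilon$ so small that (19) implies
$$\min\{\min\nolimits_i\alpha_i(t),\ \beta(t)\}\ge(1-\varepsilon)A(t)\quad\text{whenever }A(t)\ge A_0:=\Lambda/\delta.$$
Note that $A(0)=3<A_0$. Suppose that $A$ reaches $A_0$ at time $T_0$ and $(1+3\varepsilon)A_0$ at time $T_1$. Then
$$|\alpha_i(t)-A_0|\le3\varepsilon A_0\quad\text{on }[T_0,T_1].\tag{21}$$
Also $\beta(T_0)\le A_0$ and $\beta(T_1)\ge(1+\varepsilon)A_0$. Averaging the ledger equation, we find $T\in(T_0,T_1]$ with
$$E:=\int_{T_0}^T\langle|\xi|+|\dot y|\rangle\ \ge\ \kappa D+\varepsilon A_0^{p+2},\qquad D:=\int_{T_0}^T\langle|\dot d|\rangle.\tag{22}$$

*Step 3: The state at $T_0$.* Use the horizon $T_0$ and the weight $e^{\rho(t-T_0)}$. Lemma 6.1 gives $\Delta\lesssim A_0^p$ for $k=1$, and $\langle|q(T_0)|\rangle\lesssim A_0^p$. Every absolutely continuous $\phi$ satisfies $|\phi(T_0)|\le|\phi(0)|+[\dot\phi]+\rho[\phi]$. So Lemma 4 and (12) give
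$$\langle|x-x^*|+|y-y^*|\rangle(T_0)\lesssim A_0^p.$$
The filter equations give $|v_i(T_0)|\lesssim A_0^r$ and $|s_i(T_0)|\lesssim A_0^p$. Let $I'$ be the quantity $I$ of (5), evaluated at $T_0$. Since $\|Lu\|_1\le2\|u\|_1$,
$$\langle I'\rangle+A_0\langle|Ly(T_0)|\rangle\lesssim A_0^r.\tag{23}$$

*Step 4: There is no such excess.* Apply Lemmas 3–5 on $[T_0,T]$, with $\omega=1$ and $k=A_0$. Put $F=D+A_0^r$. The constants below do not depend on $\varepsilon$, $\delta$, $\rho$, or $\kappa$.

By Lemma 3.1, (21), and (23),
$$\langle[q]\rangle+A_0\langle[Ly]\rangle\lesssim E+F.$$
Since $g_i\le\tau\le\varepsilon A_0$ and $\langle V\rangle\lesssim D$, we get $\Delta\lesssim\varepsilon E+F$. Lemmas 4 and 5 then give $\langle[v]\rangle/A_0\lesssim\varepsilon E+F$. Lemma 3.3 for the $z$-block, with (21), yields
$$\langle[\xi]+[q]\rangle\lesssim\varepsilon E+F.$$
By Lemma 5, $\langle[s]\rangle$ obeys the same bound. Lemma 3.3 for the $y$-block, multiplied by $A_0$, now gives
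$$\langle[\dot y]\rangle\lesssim\big\langle A_0|Ly(T_0)|+|s(T_0)|+[q]+[s]\big\rangle\lesssim\varepsilon E+F.$$
Thus $E\le C_1(\varepsilon E+F)$ for a constant $C_1$.

Fix $\varepsilon=\min\{1/6,1/(2C_1)\}$ and $\kappa_0=2C_1$. Then $E\le\kappa D+2C_1A_0^{p+1}$, and (22) forces $A_0\le2C_1/\varepsilon$. Since $A_0\ge1/\delta$, this is false once $\delta<\varepsilon/(2C_1)$. Fix such a $\delta$, small enough for Step 2, and put $\rho_0=\min\{\delta,\rho_1\}$. We conclude that $A(t)\le\frac32\Lambda/\delta$ at all times. This proves 1) and global existence.

*Step 5: The errors.* Averaging the ledger equation gives
$$\int_0^T\langle|\xi|+|\dot y|\rangle\le\kappa\int_0^T\langle|\dot d|\rangle+A(T)^{p+2}.$$
Take $\omega=1$. By Lemma 3.1, Lemma 4.1, and (4),
$$[q]+[\dot x]+[s]+[\alpha Ly]\lesssim I+[\xi]+[\dot y].$$
Since $\nabla f_i(x_i)+y_i=-\mu_i\dot x_i$, the first bound in 2) follows. The second is Lemma 4.2 with $k=1$.

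If the demand has finite variation, then $x,y,x^*,y^*$ all have finite path length. By Lemma 4.2, $x-x^*$ and $y_i-y^*$ are integrable, so their limits are zero. ■

## V. LOWER BOUND AND EXAMPLES

Many algorithms, including (4) and those of [1], [2], enforce feasibility by driving $q=x-d-Lz$ to zero, where $\dot z_i$ is a gain times an error signal $\xi_i$. For instance, the node-based law of [1] has $\xi=Ly$. The next result uses only this structure. The gains may be time-varying and may be chosen with knowledge of the graph and of the future demand.

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $d^0$ be a feasible demand with optimizer $x^*$. Let $1<m\le\infty$, $1/m+1/m'=1$, and $V_0,H,R>0$. There are a horizon $T$ and a demand with $d(0)=d^0$, constant total, $|\dot d_i|\le R$, and $\|\int_0^T|\dot d|\|_{m'}\le V_0$, for which the following holds. If $z$ is absolutely continuous and
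$$|\dot z_i|\le\bar\alpha_i|\xi_i|,\qquad\int_0^T\langle|q|+|x-x^*|\rangle\le H$$
for some numbers $\bar\alpha_i$, then
$$\|\bar\alpha\|_m\,\Big\|\int_0^T|\xi|\Big\|_{m'}\ge\frac{\Gamma_mV_0}5.\tag{24}$$

*Proof:* Choose $h\ge0$ with $\|h\|_{m'}=V_0/4$ and $\langle gh\rangle=\Gamma_mV_0/4$. Fix a unit vector $\mathbf u\in\mathbb R^n$ and put
$$d^j=d^0+h_j(\mathbf e_j-\mathbf 1/N)\otimes\mathbf u.$$
Let the demand visit $d^0,d^1,d^0,\dots,d^N,d^0$. It moves linearly within the ramp limit and rests for a time $T'$ at each value. The optimizer never changes. The variation at node $i$ is at most $2h_i+2\langle h\rangle$, as required.

Each rest period contains a time at which $\|x^*-d-Lz\|_1\le H/T'$. Let $\mathsf z$ be the increment of $z$ between two consecutive such times, across a transition to or from $d^j$. Applying $L^\dagger$ gives
$$\|\mathsf z\|_1\ge\tfrac12\|\mathsf z-\langle\mathsf z\rangle\|_1\ge\frac{g_jh_j}{2N}-\frac{\Gamma_\infty H}{T'}.$$
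Sum over the $2N$ transitions and take $T'$ large. Then $\langle\int_0^T|\dot z|\rangle\ge\Gamma_mV_0/5$, and Hölder's inequality gives (24). ■

*Corollary 1:* Consider designs of the above form and bounded initial errors.

1) On the demands of Theorem 3 with $m=r$ and $V_0=\Gamma_r^p$, law (15) with $\rho=0$ has accumulated errors $O(V_0)$ and $\|\alpha\|_r=O(\Gamma_r)$. Any design whose errors, measured as in Theorem 1.2, are at most $KV_0$ on these demands needs $\|\bar\alpha\|_r\ge\Gamma_r/(5K)$.
2) Suppose that on all demands with ramp limit $R$, a design guarantees $\int\langle|\xi|\rangle\le K\int\langle|\dot d|\rangle+K_0$ and bounds $\int\langle|q|+|x-x^*|\rangle$ by a nondecreasing function of the load variation. Then the supremum of its gains is at least $\Gamma_\infty/(5K)$, whatever $K_0$ is. In case (b), law (18) provides these guarantees with $K=\kappa$ and, for fixed $R,\rho,\kappa$, with gains $O(\tau)$.

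*Proof:* The upper bounds are Theorems 1 and 2. For the lower bounds, use (24), first with $H=KV_0$, and then with $m=\infty$ and $V_0\to\infty$. ■

By (2), the gap in statement 2) is $O(\log N)$ on every balanced digraph. It is constant whenever $\tau=\Gamma_\infty$.

*Example 1 (Well-connected digraphs):* Let $\lambda_2$ be the smallest positive eigenvalue of $(L+L^T)/2$. The absolute row and column sums of $e^{-tL}-J$ are at most $\min\{2,\sqrt Ne^{-\lambda_2t}\}$. Integration gives $\tau\le(1+\ln N)/\lambda_2$. On expanders with bounded data, all gains are therefore $O(\log N)$. The constant in the node-based analysis of [1] is at least $N/(2\lambda_2)$.

*Example 2 (Directed ring):* Let $(Ly)_j=y_j-y_{j-1}$. Each row and column of $L^\dagger$ has the entries $(N-1-2k)/(2N)$, $0\le k<N$. So $\Gamma_m=\tau\sim N/4$, and both of our laws use gains $O(N)$ for bounded data.

Now take algorithm (29) of [1] with $\kappa_1=1$, $f_j=|x_j|^2/2$, $d=0$, and $\mathbb R^2\cong\mathbb C$. The states with $(x_j,y_j,z_j)=e^{2\pi\mathrm ij/N}(x,y,z)$ and $\alpha_j=\alpha$ form an invariant family. Put $\lambda=1-e^{-2\pi\mathrm i/N}$. At the equilibrium $(0,0,0,\alpha)$, the linearization in $(x,y,z)$ has characteristic polynomial
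$$(\zeta+1)(\zeta^2+\alpha\lambda\zeta+\alpha\lambda^2)+\zeta.$$
Its roots satisfy
$$\sum_k\operatorname{Re}\frac{-1}{\zeta_k}=\operatorname{Re}\Big(1+\frac1\lambda+\frac1{\alpha\lambda^2}\Big)=\frac32-\frac{\cot^2(\pi/N)-1}{4\alpha}.$$
So some root has positive real part whenever $0<\alpha<(\cot^2(\pi/N)-1)/6$. By the center-stable manifold theorem [19] and a countable covering, the initial states that converge to such equilibria form a null set within the family. For almost every initial state in the family, that algorithm therefore either fails to converge or has limit gains $\Omega(N^2)$.

## VI. DISCUSSIONS

[**On the meaning of optimality**] Theorem 3 bounds the gain needed for network-independent performance against worst-case demands, with the weights of $L$ given. Convergence alone, or a favorable demand, may require less. A designer who may change $L$ faces a different problem.

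[**On the two designs**] The path-length law transmits nothing beyond $y_i$ and $z_i$, and it allows local bounds on a scalar resource. The ledger law transmits one more scalar and requires each agent to measure its own load rate. Its ledger may decrease without bound as unused credit accumulates. Its network-independent error bound concerns the KKT residuals, while the bound on the distance to the optimizer carries a factor $\tau$.

[**On open problems**] The constants, including $\rho_0$ and $\kappa_0$, have not been optimized or tested numerically, and those produced by the proofs are conservative. It remains open whether the ledger law extends to local bounds, and whether $\tau$ can be replaced by $\Gamma_\infty$ in Theorem 2. Link noise and unbalanced digraphs are not covered.

## VII. CONCLUSIONS

On a weight-balanced digraph, the coupling gain needed for network-independent resource allocation by integral action is governed by a mixing time. Under the stated convexity assumptions, agents stay within this level without estimating it, because gains driven by path lengths equalize when they become too large. For smooth costs and ramp-limited demands, one shared scalar keeps the gains at this level indefinitely and preserves exact convergence when the load has finite variation.
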